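# Querying a Sample Twice: The Exact Price of a Unity Pre-factor in Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** ROOT-SGD evaluates two gradients on nearly every sample. We determine how many of these second evaluations are needed. Consider $\mu$-strongly convex, $L$-smooth problems of arbitrary dimension, whose gradient noise has variance at most $\sigma^2$ at the minimizer and is $\ell$-Lipschitz in mean square. Fix these parameters, with $L>\mu$, and a bound on the initial gradient. Suppose that $m$ of $n$ samples may be queried twice and the rest once. If $m\to\infty$ and $m=o(\sqrt n)$, the minimax expected squared gradient norm is
$$\frac{\sigma^2}{n}\Big(1+\Big(\frac{\pi^2}{4}+o(1)\Big)\frac{\ell^2}{\mu^2m}\Big).$$
If the variance is at most $\sigma^2$ everywhere, the minimax risk after $N$ gradient evaluations, at most two per sample, is $\frac{\sigma^2}{N}\big(1+(\pi+o(1))\frac{\ell}{\mu\sqrt N}\big)$. A single-pass algorithm attains both expressions. We also show that a term of order $N^{-3/2}$ is unavoidable in one dimension, even with a Lipschitz Hessian and unrestricted reuse of samples.

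## 1 Introduction

Consider minimizing a smooth, strongly convex function
$$F(\theta)=\mathbb E[f(\theta;\xi)],\qquad\theta\in\mathbb R^d,$$
from gradients $\nabla f(\theta;\xi_i)$ of i.i.d. samples. Let $\theta^*$ be the minimizer and $\sigma^2$ the variance of the stochastic gradient there. With $n$ samples, the statistical benchmark for $\mathbb E\|\nabla F(\hat\theta)\|^2$ is $\sigma^2/n$. Two families of algorithms reach such benchmarks with a unity pre-factor.

1. Averaged stochastic gradient descent queries each sample once [PJ92, BM11, GP23]. Its analysis linearizes $\nabla F$, so its guarantees depend on the regularity of the Hessian.
2. ROOT-SGD, due to Li, Mou, Wainwright and Jordan [LMWJ22], queries each sample at two consecutive iterates. The difference moves old gradient information to the current point. The leading term of its bound is $28\sigma^2/n$ with no quantitative condition on the Hessian. With a Lipschitz Hessian and fourth moments, the bound becomes $\sigma^2/n+O(n^{-3/2}\log n)$.

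The second evaluation doubles the work: in terms of gradient evaluations, the pre-factor of ROOT-SGD is two.

**The question.** How many samples must be queried twice to guarantee a pre-factor of $1+\delta$?

Write $\rho=\ell/\mu$ for the ratio of the Lipschitz constant of the noise to the strong convexity constant. We hold the parameters of the problem class fixed, with $L>\mu$, and prove the following.

1. A single-pass algorithm that revisits only $m=O(\sqrt n)$ samples has relative excess risk at most $(\pi^2/4+o(1))\rho^2/m+2\rho/\sqrt n$ as $m\to\infty$. It needs only second moments and no modulus of continuity for the Hessian.
2. In the worst case over dimensions, no algorithm that queries each sample at most twice improves the constant $\pi^2/4$. The answer to the question, as $n\to\infty$ and then $\delta\to0$, is therefore $(1+o(1))\pi^2\rho^2/(4\delta)$. Under a uniform variance bound, we also find the exact second-order risk of these algorithms in terms of gradient evaluations.
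3. Further queries on the same sample do not remove the obstruction. Even in one dimension, if the Hessian is only Hölder with an exponent below one, a higher-order term $O(n^{-3/2})$ requires $\Omega(\sqrt n)$ revisited samples.

The constant comes from a transport problem. An efficient estimate based on a fraction $t$ of the data lies at distance $\sqrt{1/t-1}$ from the final estimate, in units of $\sigma/(\mu\sqrt n)$. Gradient information must therefore travel an average distance
$$\int_0^1\sqrt{1/t-1}\,dt=\frac\pi2.\tag{1}$$
Our algorithm is a transport plan with this cost, and our lower bound is the dual certificate.

Section 2 constructs the algorithm, Section 3 states the results, and Section 4 lists open problems. The appendices contain related work and all proofs.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The gradient noise is $\varepsilon(\theta;\xi)=\nabla f(\theta;\xi)-\nabla F(\theta)$. When $\xi$ is omitted, it is a fresh sample. A sample is *revisited* if it is queried more than once.

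## 2 Constructing the ROOT-STAR algorithm

### 2.1 Motivation and gradient estimator

Suppose that $n_j$ samples have been queried at an *anchor* $x_j$, for $j=1,\dots,J$, and let $G_j$ be the sum of their gradients. To estimate $\nabla F$ at a new point $x$, draw for each $j$ a set $B_j$ of $m_j$ fresh samples, and form
$$v=\frac1W\sum_{j=1}^J\Big[G_j+\sum_{\xi\in B_j}\Big(\nabla f(x;\xi)+\frac{n_j}{m_j}\big(\nabla f(x;\xi)-\nabla f(x_j;\xi)\big)\Big)\Big],\qquad W=\sum_{j=1}^J(n_j+m_j).\tag{2}$$
ROOT-SGD carries its running average along the path of the iterates. Estimator (2) instead joins every anchor directly to $x$, forming a star.

The corrections add a variance of about $\ell^2W^{-2}\sum_jn_j^2\|x-x_j\|^2/m_j$. For a total of $m$ pairs, this is smallest when $m_j\propto n_j\|x-x_j\|$. It then equals $\ell^2/m$ times the square of $\sum_jn_j\|x-x_j\|/W$, which is essentially the cost of transporting the query points to $x$.

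### 2.2 Placing the anchors

To achieve the cost (1), each anchor should be nearly efficient for the data collected before it. We move between anchors with the inner loop of SARAH [NLST17].

**Subroutine $\mathrm{Move}_k(x,v)$.** Set $\eta=4\log k/(\mu k)$ and $(u_0,v_0)=(x,v)$. Using fresh samples, compute
$$u_i=u_{i-1}-\eta v_{i-1},\qquad v_i=v_{i-1}+\nabla f(u_i;\xi_i)-\nabla f(u_{i-1};\xi_i),\qquad i=1,\dots,k.$$
Return $u_k$. This point approximately solves $\nabla F(u)=\nabla F(x)-v$.

Let $\Delta$ bound $\|\nabla F(0)\|$. Given budgets $n$ and $m$, set
$$\beta=m^{-1/8},\qquad k=\lceil m^{3/4}\rceil,\qquad T=n-m,\qquad t_0=\lceil nm^{-3/2}\rceil,\qquad t_j=\min\{T,\lceil(1+\beta)t_{j-1}\rceil\}.$$
Let $J$ be the first index with $t_J=T$, and put $n_j=t_j-t_{j-1}$. Define
$$\nu=\frac{2(L^2+2\ell^2)}{\mu^2},\qquad Q=\frac{\max\{8\sigma^2,\nu\Delta^2\}}{\mu^2},\qquad C_0=\frac{L\sqrt Q}{\sigma},\qquad a(t)=\sqrt{\frac1t-\frac1T}+\frac{3\beta}{\sqrt t}+\frac{2C_0\sqrt{t_0}}{t}.$$
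With $a_j=a(t_{j-1})$ and $M=m-(J+1)(k+1)$, allocate $m_j=\lceil Mn_ja_j/\sum_in_ia_i\rceil$ pairs to anchor $j$.

**Algorithm 1 (ROOT-STAR).**

1. Run SGD from the origin for $t_0$ steps, with step size $2/(\mu(t+\nu))$ at step $t$. Call the result $x_1$.
2. For $j=1,\dots,J$, let $G_j$ be the sum of $n_j$ fresh gradients at $x_j$, and set $x_{j+1}=\mathrm{Move}_k(x_j,G_j/t_j)$.
3. Compute $v$ by (2) at $x=x_{J+1}$.
4. Return $\hat\theta=\mathrm{Move}_k(x_{J+1},v)$.

The algorithm queries $n-m$ samples once and at most $m$ samples twice. It stores the $J$ anchors and no samples.

## 3 Main results

### 3.1 Nonasymptotic upper bound

Fix $0<\mu<L$ and $\ell,\sigma,\Delta>0$. We use the three basic assumptions of [LMWJ22], together with a bound on the initial gradient.

**Assumption 1 (Objective).** $F$ is twice continuously differentiable, $\mu I\preceq\nabla^2F\preceq LI$, and $\|\nabla F(0)\|\le\Delta$.

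**Assumption 2 (Variance at the minimizer).** The noise has mean zero at every point, and $\mathbb E\|\varepsilon(\theta^*)\|^2\le\sigma^2$.

**Assumption 3 (Lipschitz noise).** $\mathbb E\|\varepsilon(\theta;\xi)-\varepsilon(\theta';\xi)\|^2\le\ell^2\|\theta-\theta'\|^2$ for all $\theta,\theta'$.

Let $\mathcal P$ be the class of these problems, in all dimensions. Let $\mathcal P_\infty\subset\mathcal P$ consist of those with $\mathbb E\|\varepsilon(\theta)\|^2\le\sigma^2$ for every $\theta$.

**Theorem 1 (Upper bound).** *For each $K>0$ there are $C$ and $m_0$, depending only on $(K,\mu,L,\ell,\sigma,\Delta)$, with the following property. If $m_0\le m\le K\sqrt n$, then on every problem in $\mathcal P$, Algorithm 1 satisfies*
$$\mathbb E\|\nabla F(\hat\theta)\|^2\le\frac{\sigma^2}{n}\Big(1+\frac{\pi^2\rho^2}{4m}+\frac{2\rho}{\sqrt n}+\frac{C\log m}{m^{9/8}}\Big).$$
*On $\mathcal P_\infty$, the term $2\rho/\sqrt n$ can be omitted.*

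The proof is in Appendix B.1. The constants do not depend on the dimension. Unlike [LMWJ22], we do not track how the burn-in depends on the other parameters.

### 3.2 Matching lower bounds

An algorithm makes a bounded number of queries $(\theta,i)$ and receives $\nabla f(\theta;\xi_i)$. It may randomize, adapt to all earlier answers, and return to old samples at any time. It knows the dimension and the class parameters. We call it *two-point* if it queries no sample more than twice.

For a class $\mathcal Q$, consider the minimax risk
$$\sup_d\ \inf_{\text{algorithms}}\ \sup_{\text{problems in }\mathcal Q\text{ of dimension }d}\mathbb E\|\nabla F(\hat\theta)\|^2.$$
Denote it by $\mathfrak R(n,m;\mathcal Q)$ for two-point algorithms that use at most $n$ samples and revisit at most $m$. Denote it by $\mathfrak G(N;\mathcal Q)$ for two-point algorithms that make at most $N$ queries. In the second case, the split between new and revisited samples may be adaptive.

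**Theorem 2 (Lower bounds).**

*(a) Along every sequence with $m\to\infty$ and $m=O(\sqrt n)$,*
$$\mathfrak R(n,m;\mathcal P_\infty)\ge\frac{\sigma^2}{n}\Big(1+\Big(\frac{\pi^2}{4}-o(1)\Big)\frac{\rho^2}{m}\Big).$$

*(b) As $N\to\infty$,*
$$\mathfrak G(N;\mathcal P_\infty)\ge\frac{\sigma^2}{N}\Big(1+(\pi-o(1))\frac{\rho}{\sqrt N}\Big).$$

The proof is in Appendix B.2. Combining the two theorems gives our main conclusion. For its second part, apply Theorem 1 with $m=\lceil\frac\pi2\rho\sqrt N\rceil$ and $n=N-m$.

**Corollary 3 (Exact trade-off).** *Let $m\to\infty$. If $\mathcal Q=\mathcal P$ and $m=o(\sqrt n)$, or if $\mathcal Q=\mathcal P_\infty$ and $m=O(\sqrt n)$, then*
$$\mathfrak R(n,m;\mathcal Q)=\frac{\sigma^2}{n}\Big(1+\Big(\frac{\pi^2}{4}+o(1)\Big)\frac{\rho^2}{m}\Big).$$
*Moreover, as $N\to\infty$,*
$$\mathfrak G(N;\mathcal P_\infty)=\frac{\sigma^2}{N}+(\pi+o(1))\frac{\rho\sigma^2}{N^{3/2}}.$$
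*For $\mathfrak G(N;\mathcal P)$, the corresponding coefficient lies between $\pi-o(1)$ and $\pi+2+o(1)$.*

We note three consequences.

(i) The first formula holds however slowly $m$ grows. Hence the least $m$ with $\limsup_n n\mathfrak R(n,m;\mathcal P)\le(1+\delta)\sigma^2$ is $(1+o(1))\pi^2\rho^2/(4\delta)$ as $\delta\to0$.

(ii) By monotonicity in $m$, no fixed number of second queries gives a unity pre-factor uniformly on $\mathcal P$. This holds however close $L/\mu$ is to one.

(iii) On $\mathcal P$, the optimal pre-factor per gradient evaluation is one, half that of ROOT-SGD.

### 3.3 Smooth Hessians and unrestricted reuse

Theorem 2 uses high dimension, a rapidly varying Hessian, and the limit of two queries per sample. Our last result removes these features, at the cost of the sharp constants.

Fix $\gamma\in(0,1]$ and $L_\gamma>0$. Let $\mathcal H_\gamma$ consist of the one-dimensional problems in $\mathcal P_\infty$ whose noise is a Gaussian process of variance exactly $\sigma^2$, and for which $|F''(\theta)-F''(\theta')|\le L_\gamma|\theta-\theta'|^\gamma$. Set
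$$\omega_n=\frac{L_\gamma}{\mu}\Big(\frac{\sigma}{\mu\sqrt n}\Big)^\gamma.$$

**Theorem 4 (Lower bounds in one dimension).** *For all sufficiently large $n$, the following bounds hold with no limit on the number of queries per sample.*

*(a) If an algorithm uses at most $n$ samples and revisits at most $m\le n^{3/5}$ of them, its worst-case risk on $\mathcal H_\gamma$ is at least*
$$\frac{\sigma^2}{n}\Big(1+\frac1{12}\min\Big\{\frac{\rho^2}{9m},\ \omega_n\Big\}\Big).$$
*For $m=0$, the minimum is $\omega_n$.*

*(b) If an algorithm makes at most $n$ queries in total, its worst-case risk on $\mathcal H_\gamma$ is at least*
$$\frac{\sigma^2}{n}\Big(1+\frac1{12}\min\Big\{\frac{\rho}{\sqrt n},\ \omega_n\Big\}\Big).$$

The proof is in Appendix B.3.

For $\gamma<1$, part (a) and Theorem 1 show that $\Theta(\sqrt n)$ revisited samples are necessary and sufficient for a higher-order term $O(n^{-3/2})$.

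For $\gamma=1$, the problems have a Lipschitz Hessian and Gaussian fourth moments, so they lie in the setting of Theorem 2 of [LMWJ22]. Part (b) shows that the exponent $3/2$ cannot be improved there when cost is counted in gradient evaluations. It does not address algorithms that may revisit every sample for free.

## 4 Future directions

We have not determined the coefficient in $[\pi,\pi+2]$ for $\mathfrak G(N;\mathcal P)$. The sharp constants in fixed dimension, and with three or more queries per sample, also remain open. Finally, Algorithm 1 needs the horizon and stores a growing number of anchors. It would be useful to know the best constant when only a bounded number of vectors can be stored.

# Appendices

## A Comparison to related work

**Variance reduction.** Streaming SVRG [FGKS15] and inexact SARAH [NST21] already alternate large batches of single queries with inner loops of paired queries. The former approaches a unity pre-factor in objective gap under self-concordance. Step 2 of our algorithm combines this pattern with the equal weights of ROOT-SGD. The language of transporting gradients appears in [AMB+19]. Our additions are the star estimator, its allocation of pairs, and the proof that the resulting constant is optimal.

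**Higher-order terms.** For objectives with bounded third and fourth derivatives, Richardson–Romberg extrapolation gives a remainder $O(n^{-3/4})$ in root mean-squared error [SBD+24]. Its two chains share their samples, so it also uses two gradients per sample. Jiang and Pananjady [JP26] give accelerated methods and finite-sample lower bounds under Assumption 3. Their bounds match up to logarithmic factors and do not resolve the terms studied here.

**Oracle lower bounds.** For convex objectives and one query per sample, [FSS+19] shows that a logarithmic factor is necessary for making the gradient small. An example in [Li24] shows that Polyak–Ruppert averaging can fail without a Lipschitz Hessian. Multi-point oracles for nonconvex problems are treated in [ACD+23]. We know of no earlier lower bound that quantifies efficiency in terms of the number of revisited samples.

**Techniques.** The duality between allocations and test functions is that of Elfving's theorem on optimal design [Elf52]. For paired gradients it takes the form of Kantorovich–Rubinstein duality. The proof of Theorem 4 uses the van Trees argument [GL95].

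## B Proofs

### B.1 Proof of Theorem 1

Here $C$ may depend on $(K,\mu,L,\ell,\sigma,\Delta)$, and $m$ is sufficiently large. Since $n\ge m^2/K^2$, the definitions give
$$t_0\ge\frac{\sqrt m}{K^2},\qquad n_j\le2\beta t_{j-1},\qquad J\le\frac{C\log m}{\beta},\qquad M\ge m(1-C\beta\log m).$$
Also $n\ge W\ge n-t_0-(m-M)$, so that
$$1\le n/W\le1+C\beta\log m/m.\tag{3}$$
We first establish three lemmas.

**Lemma 1 (One move).** *For fixed $x$ and $v$, let $x'=\mathrm{Move}_k(x,v)$ and $e=\nabla F(x')-\nabla F(x)+v$. Then*
$$\|\mathbb Ee\|\le k^{-2}\|v\|,\qquad\|e\|_{L^2}\le C\beta^3\sqrt{\log m}\,\|v\|.$$

*Proof.* For large $k$ we have $\eta\le\min\{1/L,\ \mu/(\mu^2+\ell^2)\}$. The conditional mean of $v_i$ is $(I-\eta H_i)v_{i-1}$, where $H_i$ is an average of Hessians. Its conditional variance is at most $\eta^2\ell^2\|v_{i-1}\|^2$. Therefore
$$\mathbb E\|v_i\|^2\le\big((1-\eta\mu)^2+\eta^2\ell^2\big)\mathbb E\|v_{i-1}\|^2\le(1-\eta\mu)^i\|v\|^2.$$
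In particular, $\|v_k\|_{L^2}\le k^{-2}\|v\|$. Next,
$$v_k-e=\sum_{i=1}^k\big(\varepsilon(u_i;\xi_i)-\varepsilon(u_{i-1};\xi_i)\big)$$
is a sum of martingale differences. Its second moment is at most $\eta\ell^2\|v\|^2/\mu=4\rho^2\|v\|^2\log k/k$. Both claims follow. ∎

Write $y_j=\nabla F(x_j)$. Let $S_j=\sum_{i\le j}(G_i-n_iy_i)$ be the total noise of the first $j$ batches.

**Lemma 2 (Anchors).** *For $0\le j\le J$, we have $y_{j+1}=-S_j/t_j+q_j$, where*
$$\|S_j\|_{L^2}\le(1+\beta)\sigma\sqrt{t_j},\qquad\|q_j\|_{L^2}\le\sigma\Big(\frac{C_0\sqrt{t_0}}{t_j}+\frac{\beta^{3/2}}{\sqrt{t_j}}\Big).\tag{4}$$
*Moreover, $\|x_{J+1}-x_j\|_{L^2}\le\sigma a_j/\mu$ for $1\le j\le J$.*

*Proof.* Let $D_t$ be the mean-squared distance to $\theta^*$ after $t$ steps of the initial SGD run. We have $\mathbb E\|\nabla f(\theta;\xi)\|^2\le(L^2+2\ell^2)\|\theta-\theta^*\|^2+2\sigma^2$. The choice of $\nu$ then gives
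$$D_t\le\Big(1-\frac2{t+\nu}\Big)D_{t-1}+\frac{8\sigma^2}{\mu^2(t+\nu)^2}.$$
By induction, $D_t\le Q/(t+\nu)$. Thus $\|y_1\|_{L^2}\le C_0\sigma/\sqrt{t_0}$, which proves (4) for $j=0$.

Let $e_i$ be the error of the $i$th move. Summing the identities $t_iy_{i+1}=t_iy_i-G_i+t_ie_i$ gives
$$t_jy_{j+1}=t_0y_1-S_j+\sum_{i\le j}t_ie_i.\tag{5}$$
Suppose that (4) holds for all indices below $j$. Then $\|y_i\|_{L^2}\le(C_0+3)\sigma/\sqrt{t_{i-1}}$ for $i\le j$. Consequently,
$$\|\varepsilon(x_i)\|_{L^2}\le\sigma+\rho\|y_i\|_{L^2}\le(1+Cm^{-1/4})\sigma\le(1+\beta)\sigma.\tag{6}$$
Orthogonality of martingale differences now bounds $S_j$. It also gives $\|G_i\|_{L^2}\le C\sigma\sqrt{t_i}$. By Lemma 1 and the geometric growth of the $t_i$,
$$\sum_{i\le j}t_i\|e_i\|_{L^2}\le C\beta^3\sqrt{\log m}\,\sigma\sum_{i\le j}\sqrt{t_i}\le C\beta^2\sqrt{\log m}\,\sigma\sqrt{t_j}\le\beta^{3/2}\sigma\sqrt{t_j}.$$
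Together with (5), this completes the induction. In particular, (6) also holds at $x_{J+1}$.

For the last claim, write $t=t_{j-1}$. By orthogonality and (6),
$$\mathbb E\Big\|\frac{S_J}T-\frac{S_{j-1}}t\Big\|^2\le(1+\beta)^2\sigma^2\Big[t\Big(\frac1t-\frac1T\Big)^2+\frac{T-t}{T^2}\Big]=(1+\beta)^2\sigma^2\Big(\frac1t-\frac1T\Big).$$
Adding the bounds on $q_J$ and $q_{j-1}$ gives $\|y_{J+1}-y_j\|_{L^2}\le\sigma a_j$. Strong convexity finishes the proof. ∎

**Lemma 3 (Variance of the star estimator).** *The error $z=v-y_{J+1}$ in Step 3 satisfies*
$$\mathbb E\|z\|^2\le\frac{\mathbb E\|\varepsilon(x_{J+1})\|^2}{W}+\frac{\rho^2\sigma^2}{W^2}\sum_j\Big(n_j+\frac{n_j^2}{m_j}\Big)a_j^2.$$

*Proof.* Put $c_j=n_j/m_j$. We have $Wz=S_J+P$, where
$$P=\sum_j\sum_{\xi\in B_j}\big[(1+c_j)\varepsilon(x_{J+1};\xi)-c_j\varepsilon(x_j;\xi)\big].$$
The noise terms in $S_J+P$ are martingale differences, so their second moments add. Apply the identity
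$$\|(1+c)u-cw\|^2=(1+c)\|u\|^2-c\|w\|^2+c(1+c)\|u-w\|^2$$
to each term of $P$. The negative terms sum to $-\sum_jn_j\mathbb E\|\varepsilon(x_j)\|^2$, which cancels $\mathbb E\|S_J\|^2$ exactly. Assumption 3 and Lemma 2 bound the differences. ∎

We now prove the theorem. The function $a$ is decreasing, and $t_{j-1}\ge t/(1+2\beta)$ for $t\in[t_{j-1},t_j]$. Using (1),
$$\sum_jn_ja_j\le(1+2\beta)\int_{t_0/3}^Ta(t)\,dt\le\frac\pi2\sqrt n\,(1+C\beta).$$
The choice of $m_j$ and the bound $a_j^2\le C/t_{j-1}$ give
$$\sum_j\frac{n_j^2a_j^2}{m_j}\le\frac{(\sum_jn_ja_j)^2}{M}\le\frac{\pi^2n}{4m}(1+C\beta\log m),\qquad\sum_jn_ja_j^2\le C\log m.\tag{7}$$
By (4), $\|y_{J+1}\|_{L^2}\le(1+C\beta)\sigma/\sqrt n$. Hence
$$\mathbb E\|\varepsilon(x_{J+1})\|^2\le\big(\sigma+\rho\|y_{J+1}\|_{L^2}\big)^2\le\sigma^2\big(1+2\rho/\sqrt n+C\beta/m\big).$$
On $\mathcal P_\infty$, the left side is simply at most $\sigma^2$. Lemma 3, (3) and (7) show that $\mathbb E\|z\|^2$ obeys the bound in the theorem.

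It remains to control the last move. By (6) and (7), $\mathbb E\|P\|^2\le C\sigma^2(m+n/m)$. Also $|W-T|\le m+t_0$. The decomposition
$$v=q_J+\Big(\frac1W-\frac1T\Big)S_J+\frac PW$$
therefore gives $\|v\|_{L^2}\le C\beta^{3/2}\sigma/\sqrt n$. Finally, $\nabla F(\hat\theta)=-z+e$, where $e$ is the error of the last move. Applying Lemma 1 conditionally on the past,
$$\mathbb E\|\nabla F(\hat\theta)\|^2-\mathbb E\|z\|^2\le2k^{-2}\|z\|_{L^2}\|v\|_{L^2}+C\beta^6\log m\,\|v\|_{L^2}^2\le\frac{C\log m}{m^{9/8}}\cdot\frac{\sigma^2}n.\qquad∎$$

### B.2 Proof of Theorem 2

We prove both parts together, writing $n=N$ in part (b).

**Conventions.** Let $r=\sigma/(\mu\sqrt n)$, and replace $f(\theta;\xi)$ by $f(r\theta;\xi)/(\mu r^2)$. The parameters $(\mu,L,\ell,\sigma^2,\Delta)$ become $(1,L/\mu,\rho,n,\Delta\sqrt n/\sigma)$, and the risk is multiplied by $n/\sigma^2$.

Number the samples in order of first use. Let $\theta_i$ be the first query point of sample $i$, and $Q_i$ the set of all its query points. We may assume that no query is repeated. Let $\hat n$ and $\hat m$ be the numbers of samples used and revisited. Then $\hat m\le m$ in part (a), and $\hat m\le n-\hat n$ in part (b). The *transcript* consists of the algorithm's random seed, queries and answers.

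Fix $A>1$ and $0<\alpha<\frac12\min\{1,L/\mu-1\}$, and put $\rho_\alpha^2=\rho^2/(1+\alpha)^5$. Define
$$(\tau,p)=\Big(\frac{\pi\rho_\alpha^2}{2m},\ \frac\pi2\Big)\ \text{ in part (a)},\qquad(\tau,p)=\Big(\frac{(1-\alpha)\rho_\alpha}{\sqrt n},\ 0\Big)\ \text{ in part (b)}.$$
In both cases, $\tau\to0$ and $1/\tau=O(\sqrt n)$. The parameters $A$ and $\alpha$ stay fixed until the end. For each $(n,m)$, we take $d$ as large as needed.

We will use the following fact about Gaussian vectors.

**Lemma 4.** *Let $\zeta\sim\mathcal N(0,I_{d'}/d)$, where $d\to\infty$ and $d'/d\to1$. For each fixed $c>0$, the inequality*
$$\|e+\sqrt v\,\zeta\|^2\ge\min\{\|e\|^2,1\}+v-c$$
*holds with probability tending to one, uniformly over $e\in\mathbb R^{d'}$ and over $v\ge0$ in a bounded set.*

*Proof.* Rotate $e$ onto the first axis. The left side is then at least $\min\{\|e\|^2,1\}-2\sqrt v|\zeta_1|+v\sum_{j\ge2}\zeta_j^2$. Now $\zeta_1\to0$ and $\sum_{j\ge2}\zeta_j^2\to1$ in probability. ∎

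**Step 1: a random objective.** For $h\ge0$, set
$$\Gamma(h)=\sqrt{\frac2\pi}\int_{1/A}^Ae^{-h^2/(2a^2)}\,da,\qquad\Gamma_0=\Gamma(0),\qquad\phi(h)=\Gamma_0-\Gamma(h).$$
For $h>0$, we have $\sqrt{2/\pi}\int_0^\infty ha^{-2}e^{-h^2/(2a^2)}da=1$. Thus $\phi$ is increasing and $1$-Lipschitz, and $\phi(h)\uparrow h$ as $A\to\infty$.

Let $Y$ be a centered Gaussian field on $\mathbb R^d$ with covariance
$$\frac1d\sqrt{\frac2\pi}\int_{1/A}^Aa^2e^{-\|\theta-\theta'\|^2/(2a^2)}\,da.$$
It has a smooth version. Put $R=\tau^{-3/4}$ and $\delta=\tau^{1/4}$. Choose a smooth radial cutoff $0\le\chi\le1$ that equals one for $\|\theta\|\le4R$ and vanishes for $\|\theta\|\ge8R$. Its first two derivatives can be taken to have norm $O(1/R)$, uniformly in $d$. With an independent $b\sim\mathcal N(0,R^2I/d)$, define
$$F(\theta)=\frac{1+\alpha}2\|\theta\|^2+G(\theta)-\langle b,\theta\rangle,\qquad G=\delta\chi Y.$$

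Let $\mathcal E$ be the event that $\|b\|\le2R$, $\sup\|\nabla G\|\le\alpha$ and $\sup\|\nabla^2G\|\le\alpha$. We claim that for small $\tau$, its probability tends to one as $d\to\infty$.

The spectral measure of $Y$ is $1/d$ times a mixture of the laws $\mathcal N(0,I/a^2)$, with total mass depending only on $A$. Hence all mixed derivatives of order at most three along unit vectors have variance at most $C_A/d$. For $j\le2$, consider the process $\partial_u^jY(\theta)$ on $\{\|\theta\|\le8R,\ \|u\|=1\}$. Its standard deviation and its $L^2$-Lipschitz constant are at most $C_A/\sqrt d$. Its index set has a Euclidean $x$-net of size $(CR/x)^{2d}$ for $x\le1$.

Dudley's entropy bound therefore bounds the expected supremum by $C_A\sqrt{\log R}$. By the Borell–TIS inequality, the supremum exceeds its mean by more than one with probability at most $e^{-d/C_A}$ [AT07, Theorems 1.3.3 and 2.1.1]. Since $\delta\sqrt{\log R}\to0$ and $\|b\|\to R$ in probability, the claim follows.

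On $\mathcal E$, we have $I\preceq\nabla^2F\preceq(1+2\alpha)I$ and $\|\nabla F(0)\|\le3R=O(n^{3/8})$. Thus Assumption 1 holds for large $n$.

**Step 2: the noise.** Let $s=\rho B/(1+\alpha)$. Choose the constant $B$, depending on $A$ and $\alpha$, so large that
$$\psi(h):=2s^2\big(1-e^{-h^2/(2B^2)}\big)\ge\frac{\rho^2\min\{h,\Gamma_0\}^2}{(1+\alpha)^3}\qquad\text{for all }h\ge0.\tag{8}$$
Define
$$f(\theta;\xi_i)=F(\theta)+\langle Z_i,\theta\rangle+X_i(\theta).$$
Here $Z_i\sim\mathcal N(0,(n-s^2)I/d)$, and $X_i$ is a centered Gaussian field with covariance $(s^2B^2/d)e^{-\|\theta-\theta'\|^2/(2B^2)}$. These objects are independent of each other and of $F$.

For a field $X$ with covariance $(a^2/d)e^{-\|w\|^2/(2a^2)}$, where $w=\theta-\theta'$, differentiation gives
$$\operatorname{Cov}(\nabla X(\theta),\nabla X(\theta'))=\frac1d\Big(I-\frac{ww^\top}{a^2}\Big)e^{-\|w\|^2/(2a^2)},\qquad\operatorname{Cov}(\nabla X(\theta),X(\theta'))=-\frac wd\,e^{-\|w\|^2/(2a^2)}.\tag{9}$$
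It follows that the gradient noise has variance exactly $n$ at every point. Its increments have second moment at most $(1+2/d)s^2\|w\|^2/B^2$, which is at most $\rho^2\|w\|^2$ for large $d$. So on $\mathcal E$, the problem belongs to the rescaled class $\mathcal P_\infty$. The worst-case risk $\mathcal R$ of any algorithm therefore satisfies
$$\mathcal R\ge\mathbb E\big[\|\nabla F(\hat\theta)\|^2\mathbf 1_{\mathcal E}\big].\tag{10}$$

**Step 3: reduction to a scalar prediction problem.** We work under the full Gaussian prior, without conditioning on $\mathcal E$. Each query is determined by the seed and the earlier answers. By induction on the queries, the posterior is thus obtained by ordinary Gaussian conditioning, with the query points and $\hat\theta$ frozen at their realized values.

Choose $d'=d-2n-1$ orthonormal vectors orthogonal to all these points. By (9), the gradient components along one such vector $u$ are independent of all components orthogonal to $u$. Multiplied by $\sqrt d$, they follow the same scalar model for every $u$:

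- The signal is $g(\theta)=b_0+\delta\chi(\theta)y(\theta)$. Here $b_0\sim\mathcal N(0,R^2)$, and $y$ is an independent Gaussian field with covariance $\Gamma(\|\theta-\theta'\|)$.
- Sample $i$ reveals $g$ on $Q_i$, plus Gaussian noise with a covariance matrix $C_i$. The noise is independent across samples. It has variance $n$ at each point, and its increment over a distance $h$ has variance $\psi(h)$.

Let $V$ be the posterior variance of $g(\hat\theta)$. The projection of $\nabla F(\hat\theta)$ on the chosen directions is then conditionally Gaussian with covariance $VI_{d'}/d$.

**Step 4: the dual certificate.** Suppose that $\|\hat\theta\|\le4R$, and consider the test function
$$\varphi(\theta)=1-\tau\Gamma_0+\tau\chi(\theta)\Gamma(\|\theta-\hat\theta\|).$$
It satisfies $\varphi(\hat\theta)=1$. Write $\varphi_i$ for its restriction to $Q_i$.

Let $w_i$ be the weights that the posterior mean of $g(\hat\theta)$ assigns to the observations from sample $i$. For a function $q$, set $\Lambda(q)=q(\hat\theta)-\sum_i\langle w_i,q|_{Q_i}\rangle$. Then
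$$V=R^2\Lambda(1)^2+\delta^2\operatorname{Var}\Lambda(\chi y)+\sum_iw_i^\top C_iw_i,$$
while
$$1=(1-\tau\Gamma_0)\Lambda(1)+\tau\operatorname{Cov}\big(\Lambda(\chi y),y(\hat\theta)\big)+\sum_i\langle w_i,\varphi_i\rangle.$$
The Cauchy–Schwarz inequality gives
$$\frac1V\le\frac1{R^2}+\frac{\tau^2\Gamma_0}{\delta^2}+\sum_{i\le\hat n}\varphi_i^\top C_i^{-1}\varphi_i.\tag{11}$$
The first two terms are $O(\tau^{3/2})$.

Put $\phi_i=\phi(\|\theta_i-\hat\theta\|)$ for $i\le\hat n$, and $\phi_i=\Gamma_0$ for $\hat n<i\le n$. Since $0\le\varphi(\theta_i)\le1-\tau\phi_i$, a sample queried once contributes at most $(1-2\tau\phi_i+\tau^2\Gamma_0^2)/n$ to (11).

Now consider a sample queried at two points $\theta,\theta'$ at distance $h$. The average and the difference of its two noise values are independent, with variances $n-\psi(h)/4$ and $\psi(h)$. Since $\Gamma$ is $1$-Lipschitz and $\|\nabla\chi\|=O(1/R)$, for small $\tau$ we have
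$$|\varphi(\theta)-\varphi(\theta')|^2\le(1+\alpha)\tau^2\min\{h,\Gamma_0\}^2.$$
By (8), this sample contributes at most
$$\frac1{n-s^2/2}+\frac{(1+\alpha)^4\tau^2}{\rho^2}\le\frac{1-2\tau\phi_i}n+\frac{\tau^2}{\rho_\alpha^2}.$$
The last step uses $\tau/n+1/n^2=o(\tau^2)$.

Write $\bar\phi=\frac1n\sum_{i\le n}\phi_i$. Summing the contributions,
$$\frac1V\le1-2\tau\bar\phi+O(\tau^{3/2})+\Big[\frac{\hat m\tau^2}{\rho_\alpha^2}-(1-2\tau\Gamma_0)\frac{n-\hat n}n\Big].$$
In both parts of the theorem, the choice of $\tau$ makes the bracket at most $p\tau$. Since $V\ge2-1/V$, we obtain
$$V\ge1+2\tau\bar\phi-p\tau-O(\tau^{3/2}).$$

We transfer this bound to $\|\nabla F(\hat\theta)\|^2$ by applying Lemma 4 conditionally on the transcript, noting that $V\le R^2+\delta^2\Gamma_0$. If instead $\|\hat\theta\|>4R$, then $\|\nabla F(\hat\theta)\|\ge R$ on $\mathcal E$, and the same bound is immediate. Take $d$ so large that the slack in Lemma 4 and the exceptional probabilities are at most $1/n$. Since $1/n=o(\tau)$, inequality (10) gives
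$$\mathcal R\ge1+2\tau\,\mathbb E\bar\phi-p\tau-o(\tau).\tag{12}$$

**Step 5: early queries are far from the output.** We may assume $\mathcal R\le1+4\tau$, since the final bound (13) below is otherwise immediate.

Let $\Psi(\theta)=(1+\alpha)\theta+\nabla G(\theta)$, so that $\nabla F=\Psi-b$. Let $\mathcal G_i$ be generated by the seed, the field $G$, all the fields $X_j$, and the vectors $b-Z_1,\dots,b-Z_i$. It determines every possible answer from the first $i$ samples. Thus $\{\hat n\ge i\}$ and $\theta_i$ are $\mathcal G_{i-1}$-measurable, and $\hat\theta$ is $\mathcal G_n$-measurable. Moreover,
$$b\mid\mathcal G_i\sim\mathcal N(\bar b_i,v_iI/d),\qquad v_i=\Big(\frac1{R^2}+\frac i{n-s^2}\Big)^{-1},$$
where $\bar b_i$ is the conditional mean.

Put $e=\Psi(\hat\theta)-\bar b_n$. Lemma 4 and (10) give $\mathcal R\ge v_n+\mathbb E\min\{\|e\|^2,1\}-o(1)$. Since $v_n\to1$, it follows that $\|e\|\to0$ in probability.

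The increment $\bar b_n-\bar b_{i-1}$ has law $\mathcal N(0,(v_{i-1}-v_n)I/d)$ and is independent of $\mathcal G_{i-1}$. Apply Lemma 4 once for each $i$, taking $d$ large enough for a union bound. On $\mathcal E$, the map $\Psi$ is $(1+2\alpha)$-Lipschitz. So with probability $1-o(1)$, for all $i\le\hat n$,
$$(1+2\alpha)\|\theta_i-\hat\theta\|\ge\|\Psi(\theta_i)-\bar b_n\|-\|e\|\ge\sqrt{v_{i-1}-v_n}-o(1).$$
The function $\phi$ is increasing, $1$-Lipschitz and bounded by $\Gamma_0$. Also $v_{\lfloor tn\rfloor}\to1/t$ for $t\in(0,1]$. Bounded convergence yields
$$\liminf\mathbb E\bar\phi\ge\Phi:=\int_0^1\phi\Big(\frac{\sqrt{1/t-1}}{1+2\alpha}\Big)dt.$$
Substituting into (12), we conclude that
$$\mathcal R\ge1+(2\Phi-p)\tau-o(\tau).\tag{13}$$
Finally, let $A\to\infty$ and $\alpha\to0$. Then $\Phi\to\pi/2$ by (1), and $\rho_\alpha\to\rho$. The two choices of $(\tau,p)$ give the constants $\pi^2/4$ and $\pi$. ∎

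### B.3 Proof of Theorem 4

We keep the rescaling and the notation $\theta_i,Q_i,\hat n,\hat m$ from Appendix B.2. Set
$$\tau=\frac12\min\Big\{\frac{\rho^2}{9m},\omega_n\Big\}\ \text{ in part (a)},\qquad\tau=\frac12\min\Big\{\frac\rho{\sqrt n},\omega_n\Big\}\ \text{ in part (b)}.$$
Then $\tau\to0$ and $1/\tau=O(n^{3/5})$. Suppose for a contradiction that along a sequence with $n\to\infty$, some algorithms have rescaled worst-case risk below $1+\tau/6$.

The hard objective is slightly steeper near its minimizer. This increases the loss of an accurate output, while most queries are too far away to gain as much from it.

**Step 1: the problems.** Let $h(x)=xe^{-x^2/2}$ and $\lambda=1+\tau/2$. Define
$$F'(\theta)=g(\theta-b),\qquad g(x)=\lambda x+\tau h(x),\qquad\varepsilon(\theta;\xi_i)=Z_i+\rho X_i(\theta).$$
Here $Z_i\sim\mathcal N(0,n-\rho^2)$, and $X_i$ is an independent centered Gaussian process with covariance $e^{-(\theta-\theta')^2/2}$. The noise has variance $n$ and satisfies Assumption 3.

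We have $-\frac12\le h'\le1$ and $|h''|\le2$. Hence $1\le g'\le1+3\tau/2$ and $|h'(x)-h'(x')|\le2|x-x'|^\gamma$. In the original units, $F''$ has Hölder constant at most $2\mu\tau r^{-\gamma}\le L_\gamma$. So for large $n$, the problem lies in the rescaled class $\mathcal H_\gamma$ whenever $|b|\le\Delta\sqrt n/(2\sigma)$.

Projecting $\hat\theta$ onto this interval does not increase the loss for such $b$, and we do so. For other $b$, the loss is then at most $16b^2$. Draw $b\sim\mathcal N(0,n^{2/3})$. The Gaussian tail bound gives
$$\mathbb E\,g(\hat\theta-b)^2\le1+\tau/6+o(\tau).\tag{14}$$

**Step 2: information in the transcript.** For a finite set $Q$, write $\|\varphi\|_Q^2=\varphi_Q^\top C_Q^{-1}\varphi_Q$, where $C_Q$ is the noise covariance on $Q$. If $\varphi(\theta)=\operatorname{Cov}(\varepsilon(\theta),U)$ for a random variable $U$, then $\|\varphi\|_Q^2\le\operatorname{Var}U$, by orthogonal projection. Now
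$$h(\theta-b)=\operatorname{Cov}(X(\theta),X'(b)),\qquad h'(\theta-b)=-\operatorname{Cov}(X(\theta),X''(b)),$$
and $X'(b)$ and $X''(b)$ have variances $1$ and $3$. Therefore, for every $Q$,
$$\|\tau h(\cdot-b)\|_Q^2\le\frac{\tau^2}{\rho^2},\qquad\|g'(\cdot-b)\|_Q^2\le\frac{\lambda^2}{n-\rho^2}+\frac{3\tau^2}{\rho^2}.\tag{15}$$

Suppose that a sample already queried on $Q$ is queried at $\theta$. Given $b$ and the past, the answer is Gaussian. Adding $\varphi$ to $F'$ leaves its conditional variance unchanged. It shifts the standardized conditional mean by an amount whose square is $\|\varphi\|_{Q\cup\{\theta\}}^2-\|\varphi\|_Q^2$. These quantities telescope within each sample, even when the queries are adaptive. Hence the Fisher information about $b$, including that of the prior, is
$$\mathcal I=n^{-2/3}+\mathbb E\sum_{i\le\hat n}\|g'(\cdot-b)\|_{Q_i}^2.$$
Integration by parts in $b$, followed by Cauchy–Schwarz, gives the van Trees bound
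$$\mathbb E\,g(\hat\theta-b)^2\ge\frac{\big(\mathbb E\,g'(\hat\theta-b)\big)^2}{\mathcal I}.\tag{16}$$

Set $\theta_i=0$ for $i>\hat n$, and compare the sum in $\mathcal I$ with $\frac1n\sum_{i\le n}g'(\theta_i-b)^2$. The terms agree for samples queried once. Each unused sample saves at least $1/n$. By (15), each revisited sample adds at most $3\tau^2/\rho^2+O(\tau/n+n^{-2})=(3+o(1))\tau^2/\rho^2$. Writing $\bar h=\frac1n\sum_{i\le n}\mathbb Eh'(\theta_i-b)$, we obtain
$$\mathcal I\le\lambda^2+2\lambda\tau\bar h+D+o(\tau),\qquad D=\mathbb E\Big[(3+o(1))\frac{\hat m\tau^2}{\rho^2}-\frac{n-\hat n}n\Big].\tag{17}$$
In part (a), $D\le\tau/6+o(\tau)$. In part (b), $\hat m\le n-\hat n$, so $D\le-\mathbb E\hat m/(5n)$.

Since $g'\ge1$, inequalities (14) and (16) force $\mathcal I\ge1-O(\tau)$. In part (b), this implies $\mathbb E\hat m=O(\tau n)$. Thus $\tau^2\,\mathbb E\hat m\to0$ in both parts.

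**Step 3: comparison with a location model.** Let $\mathbb P$ be the joint law of $b$ and the transcript. Let $\mathbb P_0$ be the same law when $g(x)$ is replaced by $\lambda x$. The telescoping identity and (15) give
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)=\frac12\,\mathbb E\sum_{i\le\hat n}\|\tau h(\cdot-b)\|_{Q_i}^2\le\frac{\tau^2}2\Big(1+\frac{\mathbb E\hat m}{\rho^2}\Big)\to0.$$
By Pinsker's inequality, uniformly bounded functions have the same expectation under the two laws, up to $o(1)$.

Under $\mathbb P_0$, condition on the seed, all the $X_j$, and the values $\lambda b-Z_j$ for $j\le i$. Then $b$ is Gaussian with variance
$$v_i=\big(n^{-2/3}+i\lambda^2/(n-\rho^2)\big)^{-1}.$$
This information determines $\theta_{i+1}$, and for $i=n$ it determines $\hat\theta$. For a standard Gaussian $\zeta$,
$$\mathbb E\,h'(x+\sqrt v\,\zeta)=(1+v)^{-3/2}\,h'\big(x/\sqrt{1+v}\big)\le(1+v)^{-3/2}.\tag{18}$$
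Since $v_{\lfloor tn\rfloor}\to1/t$, we get
$$\limsup\bar h\le\int_0^1\Big(\frac t{1+t}\Big)^{3/2}dt=2\sqrt2-3\log(1+\sqrt2)<0.185.\tag{19}$$

Under $\mathbb P_0$, we can also write $\hat\theta-b=e+\sqrt{v_n}\,\zeta$, with $e$ independent of $\zeta$ and $v_n\to1$. We claim that $e\to0$ in probability.

For $U>0$, let $q_U(x)=\mathbb E\min\{(x+\zeta)^2,U\}$. This function is even and nondecreasing in $|x|$. Since $|g(x)|\ge|x|$, inequality (14) and the comparison of laws give $\limsup\mathbb E_0\,q_U(e)\le1$. Hence for each $c>0$,
$$q_U(0)+\big(q_U(c)-q_U(0)\big)\limsup\mathbb P_0(|e|>c)\le1.$$
As $U\to\infty$, we have $q_U(x)\to1+x^2$, which proves the claim. By (18),
$$\mathbb E\,h'(\hat\theta-b)\to2^{-3/2}>0.353.\tag{20}$$

Substituting (17), (19) and (20) into (16) gives
$$\mathbb E\,g(\hat\theta-b)^2\ge1+\Big(2(0.353-0.185)-\frac16\Big)\tau-o(\tau).$$
The coefficient of $\tau$ is strictly greater than $1/6$. This contradicts (14) and proves both parts. ∎
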